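# A Short Proof of Equilibrium Existence in Networked Microfinance Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting the effect of a policy on a market requires an equilibrium both before and after the change. For networked microfinance markets, the main theorem of Irfan and Ortiz (2014) states that one exists, under a standing bound on the diversification parameter $\lambda$. We give a short constructive proof under the same bound. For the special case $\lambda=0$, one concave program suffices. For $\lambda>0$, we treat the reciprocal of each village's budget multiplier as a free variable, so that every loan is an explicit exponential. Lowering the interest rates and these variables in turn converges to an equilibrium. Two appendices go further. The equilibrium is unique when $\lambda$ is positive and satisfies the bound, and, by Brouwer's theorem, an equilibrium exists even without the bound.

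## 1 Introduction

Microfinance institutions (MFIs) lend small sums to people whom ordinary banks do not serve. Governments and donors shape this market by capping rates, granting subsidies and closing lenders. To study such measures, Irfan and Ortiz [1, 2] introduced a model in which MFIs and villages interact over a network. Their policy experiments compare equilibria, and so rest on their existence theorem [1, Theorem 4.4].

The difficulty in that theorem comes from the villages' budgets. When one interest rate moves, a village rearranges all of its loans through a Lagrange multiplier that is known only implicitly. Most of the original proof is spent tracking this multiplier and its effect on demand.

We avoid that work by not asking the villages to optimize until the end. Along the way, an MFI may have money left over and a village may exceed its budget. Either discrepancy is removed by lowering a single number, and doing so never reverses the sign of another discrepancy. All the numbers therefore decrease to a limit, which is an equilibrium.

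Section 2 relates this idea to earlier work. Section 3 states the model and settles the case without diversification, and Section 4 completes the proof. The proof uses no result of [1] and nothing from the appendices.

## 2 Monotone Adjustment in Market Settings

**The Original Argument.** The only earlier proof we know for this model is that of Irfan and Ortiz. Our numbering and comments refer to the conference version [1]. That proof raises interest rates while keeping every village at its best response, and it has five ingredients:

1. tightness of the budgets (Property 3.7);
2. lower and upper bounds on equilibrium rates (Property 3.8);
3. a description of the best response through an implicit multiplier (Lemma 4.1);
4. the effect of an MFI's rate on its own demand (Lemma 4.2);
5. the effect of that rate on the multipliers and on the other MFIs (Lemma 4.3).

We keep two things from it: the exponential formula for loans, and the scalar inequality inside the proof of Lemma 4.3. We need no necessary conditions for equilibrium, no upper bound on rates and no comparative statics of best responses.

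Moving downward also closes a gap. The bound on $\lambda$ gives the scalar inequality for loans no larger than the largest supply. Our process always stays in that range. The ascending process does not, and Appendix C shows that its rates can fail to be monotone.

**Review of Literature.** Solving two families of equations in alternation is the idea of iterative proportional fitting and Sinkhorn scaling [3, 4]. The closest argument to ours is the monotone nonlinear version of Galichon, Kominers and Weber [5]. Their equations prescribe the row and column sums of one matrix, with outside options. Ours add up loans on one side and net repayments on the other, and the latter are monotone only in a restricted range.

Existence proofs without fixed-point theorems are classical under gross substitutability; see Kuga [6]. The condition we use, that $xu'(x)$ is nondecreasing for the utility $u$, is the substitutability condition for separable utilities used by Garg, Kapoor and Vazirani [7].

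Our program for $\lambda=0$ is that of Eisenberg and Gale [8] with a linear term added. Irfan and Ortiz use the unmodified program for identical villages. Linear markets with buyer-dependent price offsets were studied by Chakraborty, Devanur and Karande [9].

## 3 The Model of Microfinance Markets

The market is a bipartite graph on $n$ MFIs and $m$ villages. We write $V_i$ for the neighbors of MFI $i$ and $B_j$ for those of village $j$. MFI $i$ has a supply $T_i>0$ and charges a rate $r_i$. Village $j$ has an endowment $d_j>0$, earns $e_j\ge1$ per unit borrowed, and borrows $x_{j,i}$ from each $i\in B_j$. Its net cost per unit of that loan is

$$\rho_{j,i}=1+r_i-e_j .$$

*MFI side.* An MFI has a constant objective, so it acts optimally exactly when

$$r_i\ge0,\qquad \sum_{j\in V_i}x_{j,i}\le T_i,\qquad r_i\Big(T_i-\sum_{j\in V_i}x_{j,i}\Big)=0. \tag{$P_M$}$$

*Village side.* Fix $\lambda\ge0$ and let $u(x)=x-\lambda x\log x$, with $u(0)=0$. This function is concave. Village $j$ solves

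$$\max_{\mathbf x_j\ge0}\ \sum_{i\in B_j}u(x_{j,i})\qquad\text{subject to}\qquad\sum_{i\in B_j}\rho_{j,i}\,x_{j,i}\le d_j. \tag{$P_V$}$$

An *equilibrium point* is a pair $(\mathbf x,\mathbf r)$ such that $(P_M)$ holds for every $i$ and $\mathbf x_j$ solves $(P_V)$ for every $j$. An isolated MFI must set $r_i=0$, and an isolated village has nothing to choose. We therefore take all $V_i$ and $B_j$ to be nonempty.

**Assumption 3.1.** *With $T_{\max}=\max_iT_i$, we have $\lambda\,(2+\log T_{\max})\le1$.*

This is Assumption 3.1 of [1], except that we do not need its normalization $T_i>1$.

### 3.1 Special Case: No Diversification

**Theorem 3.1.** *If $\lambda=0$, an equilibrium point exists.*

*Proof.* Write $X_j=\sum_{i\in B_j}x_{j,i}$. Maximize

$$\Phi(\mathbf x)=\sum_j\big((e_j-1)X_j+d_j\log X_j\big)$$

over the compact set of $\mathbf x\ge0$ with $\sum_{j\in V_i}x_{j,i}=T_i$ for all $i$. The function $\Phi$ is finite when each MFI splits its supply evenly, and it tends to $-\infty$ if some $X_j\to0$. So a maximizer $\mathbf x$ exists and has every $X_j>0$.

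At this point let $b_j=\partial\Phi/\partial x_{j,i}=e_j-1+d_j/X_j$, and set $r_i=\max_{j\in V_i}b_j>0$. Then $(P_M)$ holds. If $x_{j,i}>0$ then $b_j=r_i$, since otherwise moving a little of that loan to another village would increase $\Phi$. Thus $\rho_{j,i}\ge d_j/X_j$, with equality whenever $x_{j,i}>0$. It follows that $\mathbf x_j$ costs exactly $d_j$ and that no affordable portfolio totals more than $X_j$. $\square$

### 3.2 Properties of the General Case

Now let $\lambda>0$ satisfy Assumption 3.1, and put

$$K=\exp(1/\lambda-1),\qquad h(x)=x\log(K/x).$$

Then $u'(x)=\lambda\log(K/x)$, and the assumption reads $\log(K/T_{\max})\ge1$. Since $h'(x)=\log(K/x)-1$, we have

$$T_{\max}<K,\quad\text{and $h$ is positive and increasing on }(0,T_{\max}]. \tag{1}$$

Give each village a free variable $t_j>0$, which we call its *tolerance* for cost. For any rates $\mathbf r\in\mathbb R^n$ and tolerances $\mathbf t$, define the loans by

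$$x_{j,i}=K\exp(-\rho_{j,i}/t_j). \tag{2}$$

The demand at MFI $i$ and the spending of village $j$ are then

$$D_i=\sum_{j\in V_i}x_{j,i},\qquad S_j=\sum_{i\in B_j}\rho_{j,i}\,x_{j,i}=t_j\sum_{i\in B_j}h(x_{j,i}). \tag{3}$$

**Property 3.2.** *If $S_j=d_j$, then $\mathbf x_j$ solves $(P_V)$.*

*Proof.* The portfolio $\mathbf x_j$ is feasible, and $u'(x_{j,i})=\lambda\rho_{j,i}/t_j$ by (2). For any feasible $\mathbf y$, concavity gives

$$\sum_{i\in B_j}\big(u(y_i)-u(x_{j,i})\big)\le\frac{\lambda}{t_j}\sum_{i\in B_j}\rho_{j,i}(y_i-x_{j,i})\le\frac{\lambda}{t_j}(d_j-S_j)=0.\qquad\square$$

Call $(\mathbf r,\mathbf t)$ *admissible* if $D_i\le T_i$ for all $i$ and $S_j\ge d_j$ for all $j$.

**Property 3.3.** *At an admissible pair, every $\rho_{j,i}$ and $r_i$ is positive, and $t_j\ge d_j/(n\,h(T_{\max}))$ for all $j$.*

*Proof.* Every loan is at most $T_{\max}<K$, so (2) gives $0<\rho_{j,i}\le r_i$. By (1) and (3), $d_j\le S_j\le t_j\,n\,h(T_{\max})$. $\square$

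## 4 Computational Scheme

We continue with $\lambda>0$ under Assumption 3.1. It remains to turn the admissibility inequalities into equalities, which the following scheme does in the limit. The loans are always given by (2).

---

**Algorithm 1** Descending Rates and Tolerances

1. Choose an admissible pair $(\mathbf r,\mathbf t)$.
2. For each MFI $i$, lower $r_i$ until $D_i=T_i$.
3. For each village $j$, lower $t_j$ until $S_j=d_j$.
4. Return to Line 2.

---

**Lemma 4.1.** *Lines 1–3 can always be carried out, and each leaves the pair admissible.*

*Proof.* *Line 1.* Choose $c$ with $mK\exp(-c)<\min_iT_i$, and set every $t_j=\tau$ and every $r_i=c\tau$. As $\tau\to\infty$, all loans tend to $K\exp(-c)$. Hence eventually $D_i<T_i$, while $S_j\to\infty$ by (1) and (3). Any large $\tau$ will do.

*Line 2.* As $r_i$ decreases to $-\infty$, the loans of MFI $i$ increase continuously without bound, and no other loan changes. So $D_i$ reaches $T_i$. Up to that point all loans remain at most $T_{\max}$. By (1), no $S_j=t_j\sum_{k\in B_j}h(x_{j,k})$ decreases.

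*Line 3.* The net costs $\rho_{j,i}$ are fixed, and they are positive by Property 3.3. As $t_j$ decreases to $0$, the loans of village $j$ therefore decrease continuously to $0$, and no other loan changes. So $S_j=\sum_{i\in B_j}\rho_{j,i}x_{j,i}$ reaches $d_j$ at a positive $t_j$, and no $D_i$ increases. $\square$

We can now prove the theorem of Irfan and Ortiz.

**Theorem 4.2.** *Under Assumption 3.1, every market given by $(P_M)$ and $(P_V)$ has an equilibrium point. If moreover $\lambda>0$, the loans and rates of Algorithm 1 converge to one.*

*Proof.* Theorem 3.1 covers $\lambda=0$, so let $\lambda>0$. Consider the sequence of pairs obtained after each execution of Line 2 or Line 3. Every coordinate is nonincreasing. By Lemma 4.1 and Property 3.3, the sequence converges to a pair $(\mathbf r^*,\mathbf t^*)$ with all $r_i^*\ge0$ and all $t_j^*>0$. The functions in (2) and (3) are continuous there.

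The equations $D_i=T_i$ hold after every execution of Line 2, and the equations $S_j=d_j$ hold after every execution of Line 3. Both families therefore hold at the limit. The first gives $(P_M)$, and the second gives $(P_V)$ by Property 3.2. $\square$

Each update solves one explicit monotone equation in one unknown, so the nested searches of [1] are not needed. The theorem concerns exact updates, and we make no claim about the speed of convergence.

## Appendix A: Uniqueness

Irfan and Ortiz leave open whether the general model can have several equilibria [1, Appendix E]. We rule this out for positive $\lambda$ within their bound. The route is the classical one through the law of demand, for which Mityushin and Polterovich [10] gave a general criterion. Here we verify the law directly.

**Theorem A.1.** *If $\lambda>0$ satisfies Assumption 3.1, the equilibrium point is unique.*

*Proof.* At any equilibrium, all loans are at most $T_{\max}<K$, and $u$ is strictly increasing on $[0,K]$. Hence every budget is tight and every $\rho_{j,i}$ is positive, since otherwise a village would gain by borrowing slightly more. So every $r_i$ is positive and every MFI lends its whole supply.

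Because $u'(0+)=\infty$, all loans are positive. Optimality then makes $u'(x_{j,i})/\rho_{j,i}$ the same positive number for all $i\in B_j$. Calling this number $\lambda/t_j$, we obtain (2).

Take two equilibria and mark the second with primes. Fix a village and drop its index. Write

$$L_i=\log(K/x_i)=\rho_i/t,\qquad L_i'=\log(K/x_i')=\rho_i'/t'.$$

Both $h(x)$ and $1/\log(K/x)$ increase on $(0,T_{\max}]$, so

$$(x_i'L_i'-x_iL_i)\Big(\frac1{L_i'}-\frac1{L_i}\Big)\ge0 .$$

Expanding and multiplying by $\rho_i=tL_i$ gives

$$\rho_ix_i'\ \ge\ \frac t{t'}\,\rho_i'x_i'+\Big(\frac{L_i}{L_i'}-1\Big)\rho_ix_i .$$

Add $\rho_i'x_i$ to both sides, sum over $i$, and use $\sum_i\rho_i'x_i'=d=\sum_i\rho_ix_i$. This yields

$$\sum_i(\rho_ix_i'+\rho_i'x_i)\ \ge\ \sum_i\rho_ix_i\Big(\frac t{t'}+\frac{L_i}{L_i'}+\frac{t'L_i'}{tL_i}-1\Big)\ \ge\ 2d .$$

The last step is the arithmetic–geometric mean inequality for three numbers with product $1$. It is strict unless $t=t'$ and $L_i=L_i'$ for all $i$. Since $\rho_i-\rho_i'=r_i-r_i'$, we conclude that each village $j$ satisfies

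$$\sum_{i\in B_j}(r_i-r_i')(x_{j,i}-x_{j,i}')\le0,$$

with equality only if its loans and the rates it faces agree in the two equilibria. The left-hand sides sum over $j$ to $\sum_i(r_i-r_i')(T_i-T_i)=0$. So equality holds for every village. $\square$

## Appendix B: Existence Without the Bound on $\lambda$

Free multipliers also give a short nonconstructive proof without Assumption 3.1. We use Brouwer's theorem, which says that a continuous map of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point. We apply it to the standard projection map for complementarity problems.

**Theorem B.1.** *An equilibrium point exists for every $\lambda\ge0$.*

*Proof.* By Theorem 3.1 we may take $\lambda>0$. Let $K=\exp(1/\lambda-1)$, $A=nK/\min_jd_j$ and $E=\max_je_j$. Choose $R>E$ so large that

$$(R-E)\,T_i/m-nET_{\max}>d_j\qquad\text{for all }i,j.$$

For $(\mathbf r,\mathbf a)\in[0,R]^n\times[0,A]^m$, put $x_{j,i}=K\exp(-a_j\rho_{j,i})$, $D_i=\sum_{j\in V_i}x_{j,i}$ and $S_j=\sum_{i\in B_j}\rho_{j,i}x_{j,i}$. Send $r_i$ to the point of $[0,R]$ nearest to $r_i+D_i-T_i$, and send $a_j$ to the point of $[0,A]$ nearest to $a_j+S_j-d_j$. Take a fixed point of this continuous map.

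If $S_j>d_j$, then $a_j=A$. Since $z\exp(-z)\le1$ for all real $z$, this gives $S_j\le nK/A\le d_j$, a contradiction. Hence $S_j\le d_j$ for all $j$.

Next, $D_k>T_k$ forces $r_k=R$. So if $\rho_{j,k}<0$, then $r_k<R$ and $x_{j,k}\le T_k$. Every term of every $S_j$ is therefore at least $-ET_{\max}$. Now suppose $D_i>T_i$. Then $r_i=R$ and some $x_{j,i}\ge T_i/m$, so $S_j>d_j$ by the choice of $R$, a contradiction. Hence $D_i\le T_i$ for all $i$.

Finally, $D_i<T_i$ forces $r_i=0$, which gives $(P_M)$. Likewise $S_j<d_j$ forces $a_j=0$, so $a_j(d_j-S_j)=0$. Since $u'(x_{j,i})=\lambda a_j\rho_{j,i}$, the displayed inequality in the proof of Property 3.2 holds with $a_j$ in place of $1/t_j$. This gives $(P_V)$. $\square$

## Appendix C: The Ascending Scheme Need Not Be Monotone

Lemma 4.3 of [1] asserts that once an MFI has raised its rate, no other MFI responds by lowering its own. Consider one village and two MFIs, with $\lambda>0$ satisfying Assumption 3.1, and drop the village index. The algorithm of [1] starts at $\rho_1=\rho_2=0$.

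While $\rho_2=0$ and $\rho_1>0$, the village chooses $x_1=\min(K,d/\rho_1)$ and $x_2=K$. So MFI 1 ends its first turn at $\rho_1=d/T_1$. MFI 2 then faces demand $K>T_2$ and raises its rate, making $\rho_2>0$.

The village always chooses $x_2>0$, because $u'(0+)=\infty$. Its budget now gives $\rho_1x_1<d$. To lend $T_1$ again, MFI 1 must therefore lower $\rho_1$ below $d/T_1$.

Thus that lemma fails as stated. The example does not show that the ascending scheme diverges, and the existence theorem stands by Theorem 4.2.
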